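# FedLDR: Federated Representation Learning with Latent Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain-mixed federated learning, each client holds a mixture of $M$ domains whose predictors share a $k$-dimensional encoder of $d$-dimensional inputs. Zhong et al. proved that FedDAR converges linearly for linear regression, provided that every sample carries its domain label. We remove this requirement for Gaussian inputs. Our method, FedLDR, starts from a random subspace, runs in polynomial time, and halves a bound on the error of the encoder and of every head in each iteration. For balanced, well-conditioned and separated domains, it needs $\tilde O((d+M)k)$ samples per iteration, a factor $k$ below the FedDAR guarantee, after a one-time cost of $\tilde O(dk^{4/3}M^{2/3}+\mathrm{poly}(M))$. The coefficient of $d$ is sublinear in $M$, so in high dimension all heads can be learned from far fewer than $d$ unlabeled samples per domain. We also prove that $dk^{4/3}M^{2/3}$ is optimal, up to logarithms, among gradient-type methods that use fresh samples.

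## 1 Introduction

Federated learning (FL) lets institutions such as hospitals train a common model while their records stay on site. Their data often differ because they serve the same subpopulations in different proportions. Zhong, He, Ren, Li and Li [1] formalized this as *domain-mixed FL*. Their algorithm, FedDAR, learns one shared encoder and one head per domain. Their main theorem gives linear convergence for noiseless linear regression.

FedDAR routes each sample to a head using its domain label, and [1] lists this need for labels as its first limitation. Attributes such as ethnicity may be unrecorded or protected. Without them, the data form a mixture of linear regressions. General mixture algorithms apply, but recovering $M$ unrestricted vectors takes $\Omega(dM)$ samples. This forfeits the benefit of a shared encoder, which is that no domain has to supply $d$ samples.

**Our Contributions.** We show that this benefit survives without labels, and we determine its cost for gradient-type methods.

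1. We prove linear convergence with no domain labels and arbitrary client mixtures. The contraction factor is $1/2$ for every condition number.
2. We show that the overhead from missing labels decays geometrically over the iterations. It is therefore a one-time cost, independent of the target accuracy.
3. We prove a matching lower bound on the leading term of that cost, for a class of methods that contains ours.

The table lists total sample sizes for error $\varepsilon$. It assumes balanced domains and constant condition number and separation, and omits other logarithms.

| Method | Domain labels | Samples |
|---|---|---|
| FedDAR [1] | required | $(d+M)k^2\log(1/\varepsilon)$ |
| AltGDmin [4] | required | $(d+M)k\,(k+\log(1/\varepsilon))$ |
| Moments [3], encoder only | not required | $dk^2/\varepsilon^2$ |
| General mixtures [15] | not required | $\mathrm{poly}(d,M)$, at least $dM$ |
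| **FedLDR** | not required | $dk^{4/3}M^{2/3}+(d+M)k\log(1/\varepsilon)+\mathrm{poly}(M)$ |

To our knowledge, this is the first efficient label-free guarantee with linear convergence whose coefficient of $d$ is sublinear in $M$.

## 2 Related work

**Shared linear representations.** The analysis in [1] builds on FedRep [2] and on the moment estimator of [3]. When each sample's task is known, Vaswani [4] obtains a per-iteration cost linear in $k$. Niu et al. [5] and Ding et al. [6] obtain optimal or near-optimal noisy rates. We claim no novelty for linear dependence on $k$ when labels are given.

**Latent domains and mixed regression.** FedEM [7] and the federated EM analysis of [8] treat clients as mixtures of unknown components. In [9], all samples of a client come from one component. For general mixed regression, the dependence on $M$ fell from exponential [10] to subexponential [11] and quasi-polynomial [12]. Liu and Li [13] and Diakonikolas and Kane [14] developed implicit estimation of high-order moments. The closest work is that of Cao, Qi and Wang [15], who recover noiseless mixtures exactly in polynomial time without separation. Their guarantee concerns unrestricted regressors, and our gain comes from the shared encoder.

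**Techniques.** Our scores are redescending M-estimation scores, in the tradition of Andrews [16]. The encoder is initialized by the noisy power method [17]. The heads are initialized by combining Fourier localization [11] with implicit moments [13, 14], ingredients also used in [15]. We prove the version we need because projection creates a different noise level in each domain. Our lower bound is inspired by state-evolution limits for first-order methods [18, 19], but is proved directly in finite dimension.

## 3 Problem: Domain-mixed FL with Latent Domains

**Notations.** There are $n$ clients and $M\ge2$ domains. The norm $\|\cdot\|$ is the Euclidean or operator norm. For $d\times k$ matrices with orthonormal columns, $\mathrm{dist}(B,B^*)=\|(I-BB^\top)B^*\|$. The letters $c,C$ denote positive absolute constants.

**Problem Formulation.** Client $i$ draws domain $m$ with probability $\pi_{i,m}$ and independently draws $x\sim N(0,I_d)$. It observes only
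$$(x,y),\qquad y=\theta_m^\top x,\qquad \theta_m=B^*w_m^*/\sqrt k .$$
This is the linear model of [1], with $y$ divided by $\sqrt k$ and with $m$ hidden. Define
$$p_m=\frac1n\sum_i\pi_{i,m},\quad p=\min_m p_m,\quad \lambda=\lambda_k\Big(\sum_m p_m\theta_m\theta_m^\top\Big),\quad \Delta=\min_{m\ne j}\|\theta_m-\theta_j\|,$$
where $\lambda_k$ is the $k$-th largest eigenvalue. The goal is to recover the column space of $B^*$ and, up to a permutation, all $\theta_m$. The learner knows $k$, $M$ and lower bounds on $p,\lambda,\Delta$, which may replace these quantities throughout. It does not know $\pi$.

### 3.1 Comparison with the Domain-aware Formulation

Let $\kappa$ be the condition number of the head matrix. The normalization $\sqrt k/2\le\|w_m^*\|\le\sqrt k$ of [1] gives $\lambda\ge pM/(4k\kappa^2)$.

We compare bounds for *balanced* domains, meaning $p\ge c/M$. Individual clients may still be arbitrarily skewed. In this case, [1] requires $\tilde\Omega((d+M)k^2\kappa^4)$ samples per iteration and guarantees a contraction factor $1-\Theta(\kappa^{-2})$. Under imbalance, our coefficient of $d$ depends on the $p_m$, unlike the one stated in [1]. Some such dependence is unavoidable even with labels: when $M=k$, the regressors are unrelated and each needs order $d$ samples.

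We assume Gaussian inputs, as [1] does for its initialization. Its weaker sub-Gaussian assumption for the iterations cannot suffice without labels. Take $x$ uniform on $\{\pm1\}^d$, $k=1$, and two equally likely heads $\pm1$. Then $B^*=e_1$ and $B^*=e_2$ produce the same law of $(x,y)$.

## 4 Proposed Method: FedLDR

### 4.1 Algorithm Overview

The server keeps an encoder $B^t$, heads $w_m^t$, and an error radius $r_t=2^{-t}r_0$. Each sample is scored against every head by
$$\psi(s)=\int_1^2\sin(\omega s)\,d\omega .$$
This function has no frequencies near zero, so samples from other domains cause exponentially small bias. It is also square integrable, so the variance they cause is proportional to $r_t$.

A *batch* consists of $L$ fresh samples from each client and has size $N=nL$. We write $\hat{\mathbb E}$ for the batch average. The initialization is described in Appendices A.4 and A.5.

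### 4.2 Local Updates at Clients

Put $a_m=B^tw_m^t$. For each sample, a client computes
$$\psi_m=\psi\Big(\frac{y-a_m^\top x}{r_t}\Big),\qquad \psi_m'=\psi'\Big(\frac{y-a_m^\top x}{r_t}\Big),\qquad \boldsymbol\psi=(\psi_1,\dots,\psi_M)^\top .$$
It sends its local sums for the averages below, which take $O(dM)$ numbers per iteration.

### 4.3 Aggregation at Server

**Encoder.** From one batch, and with a threshold $\tau_t$, the server forms
$$h_m=\hat{\mathbb E}[\psi_m'],\qquad g_m=r_t\,\hat{\mathbb E}\big[\psi_m\,x\,\mathbf 1\{\|\boldsymbol\psi\|^2\le\tau_t\}\big].$$
It aborts if some $h_m\le0$. Otherwise $B^{t+1}$ consists of the top $k$ left singular vectors of the matrix with columns $\sqrt{h_m}\,(a_m+g_m/h_m)$.

Each $a_m+g_m/h_m$ is a Newton-type step, and may be very noisy on its own. The singular value decomposition pools these steps across domains.

**Heads.** From a second batch, scored with the same $a_m$ and $r_t$, the server sets
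$$w_m^{t+1}=(B^{t+1})^\top a_m+\frac{r_t}{h_m}\,\hat{\mathbb E}\big[\psi_m\,(B^{t+1})^\top x\big].$$

### 4.4 Theoretical Result of FedLDR

The formal statements are Theorems A.4 and B.1.

**Theorem 4.1 (Convergence without domain labels, informal).** *For balanced domains, FedLDR has error at most $2^{-t}$ in the encoder and in every $\theta_m$ after $t$ iterations. After the first $\log_2(M/\Delta)+O(1)$ iterations, each one needs $\tilde O((d+M)k\kappa^2)$ samples. For constant $\kappa$ and $\Delta$, all earlier work uses $\tilde O(dk^{4/3}M^{2/3}+\mathrm{poly}(M))$ samples.*

**Theorem 4.2 (Matching lower bound, informal).** *Suppose $\log^3M\ll k\ll M$ and $d\ge M^4$. There are balanced instances with $\kappa\le2$ and $\Delta\ge1$ on which gradient-type methods with fresh unlabeled samples need $\tilde\Omega(dk^{4/3}M^{2/3})$ samples to bring the error below $\frac14(k/M)^{1/3}$.*

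**Remark.** The exponents come from two competing costs. Second moments reach error $r$ with about $dk^2/r^2$ samples. Our scores halve an error $r$ with about $dk(1+Mr)$ samples. The two costs meet at $r=(k/M)^{1/3}$, so the hardest stage of learning occurs at an intermediate accuracy. When $M\gg k^4$ and $d$ is a large polynomial in $M$, the total is far below $dM$.

## 5 Conclusions

Domain labels are unnecessary for linear convergence in Gaussian domain-mixed FL. Their absence adds a one-time cost, whose leading term we identify for gradient-type methods.

The limitations are as follows: i) the model is noiseless and Gaussian, and we report no experiments; ii) the one-time cost depends on $\Delta$; iii) the $\mathrm{poly}(M)$ term has a very large exponent, although $\tilde O(k)$ labeled samples per domain can replace the step that causes it; iv) the lower bound does not cover all polynomial-time algorithms.

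## A FedLDR for Linear Representation

### A.1 Setup

**Assumption A.1 (Gaussian inputs).** Samples are independent and follow the model of Section 3.

**Assumption A.2 (Domain diversity).** $p,\lambda,\Delta>0$. Domains with identical heads are merged.

**Assumption A.3 (Normalization).** $B^*$ has orthonormal columns and $\|\theta_m\|\le1$ for all $m$.

These imply $k\le M\le1/p$, $k\lambda\le1$ and $\Delta\le2$. For $\delta\in(0,1)$, set
$$\ell=\log\frac{8d}{p\lambda\Delta\delta},\quad r_0=\min\Big\{\Big(\frac{p\Delta^2}{\lambda}\Big)^{1/3},\frac{c_0\Delta}{\sqrt\ell}\Big\},\quad \beta_t=1+\frac{r_t}{p\Delta^2},\quad \tau_t=\frac{C_1\ell\beta_t^2}{\lambda}.$$

Write $\mathbb E_j$ for expectation in domain $j$, and $\mathbb E=\sum_jp_j\mathbb E_j$. We use only that the samples in a batch are independent and that their laws average to this pooled law. Sample totals ignore rounding to multiples of $n$, which can be avoided by drawing each sample from a uniformly random client.

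"With high probability" (w.h.p.) means with probability at least $1-e^{-C'\ell}$, where $C'$ can be made any constant by adjusting the other constants. All union bounds in this appendix involve $e^{O(\ell)}$ events. We use four standard facts.

**(F1)** Suppose independent scalars satisfy $\frac1N\sum_i\mathbb E|X_i|^q\le q!\,vb^{q-2}$ for all integers $q\ge2$. Then w.h.p. their average is within $C(\sqrt{v\ell/N}+b\ell/N)$ of its mean [20, Theorem 2.10]. The same bound holds for independent $d\times M$ matrices with $\|X_i\|\le b$, if the averages of $\mathbb EX_iX_i^\top$ and $\mathbb EX_i^\top X_i$ have norm at most $v$ [21, Theorem 1.6].

**(F2)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [22, Section 7.3].

**(F3)** If $g\sim N(0,1)$ and $\mathbb P(\mathcal E)\le q\le1$, then $\mathbb E[g^2\mathbf 1_{\mathcal E}]\le Cq\log(2/q)$. This follows by integrating the tail.

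**(F4)** Let $S$ have the same column space as $B^*$, and let $B$ hold the top $k$ left singular vectors of $S+E$. Then $\mathrm{dist}(B,B^*)\le2\|E\|/\sigma_k(S)$. Indeed, $\|(I-BB^\top)S\|\le\sigma_{k+1}(S+E)+\|E\|\le2\|E\|$.

### A.2 Convergence Analysis

**Theorem A.4 (Convergence of FedLDR).** *There are absolute constants $c_0,C_1,C_2,C$ for which the following holds under Assumptions A.1–A.3. Suppose both batches of iteration $t$ contain*
$$L_t\ \ge\ C_2\,\ell^2\,\frac{d+1/p}{n\lambda}\Big(1+\frac{2^{-t}r_0}{p\Delta^2}\Big)\tag{1}$$
*samples per client. Then for any $T$, with probability at least $1-(T+1)\delta$, there is a numbering of the heads such that for all $t\le T$,*
$$\mathrm{dist}(B^t,B^*)\le2^{-t}r_0,\qquad \max_m\|B^tw_m^t-\theta_m\|\le2^{-t}r_0 .$$
*The initialization uses $C\ell^2d/(\lambda r_0)^2+\ell^2(e/p)^C$ samples. No domain label is used. In real arithmetic, the running time is polynomial in $d$, $1/p$ and the number of samples.*

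**Sample complexity:** Take equality in (1) and sum over $t$. The total is
$$\tilde O\left(\Big(d+\frac1p\Big)\Big[\frac T\lambda+\frac1{\lambda^{4/3}(p\Delta^2)^{2/3}}+\frac1{\lambda^2\Delta^2}\Big]+(e/p)^C\right).$$
Substituting $p\ge c/M$ and $\lambda\ge c/(k\kappa^2)$, and using $k\le M$, gives Theorem 4.1.

**A few labels:** The term $(e/p)^C$ disappears if $C(k+\ell)$ labeled samples per domain are available. See the end of Appendix A.5.

### A.3 Proof of Theorem A.4

Fix an iteration, condition on the past, and drop the index $t$. Assume that $v_m:=\theta_m-a_m$ satisfies $\|v_m\|\le r$ for all $m$. Recall that $r\le c_0\Delta/\sqrt\ell\le\Delta/4$ and $N\ge C_2\ell^2\beta(d+1/p)/\lambda$.

We first fix a small absolute constant $\alpha$, and then choose $c_0$, $C_1$ and $C_2$ in that order. Put
$$D=\mathrm{diag}(p_m),\qquad \bar h_m=\mathbb E\psi_m',\qquad \bar g_m=r\,\mathbb E[\psi_mx].$$

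#### A.3.1 Moments of the scores

**Lemma A.5 (Bias).** *We have $\bar h_m\ge0.47p_m$ and $\|\bar g_m-\bar h_mv_m\|\le\alpha rp\sqrt\lambda$.*

*Proof.* Let $\chi(s)=\int_1^2\omega e^{-\omega^2s^2/2}d\omega$ and $s_j=\|\theta_j-a_m\|/r$. The Gaussian characteristic function and integration by parts give
$$\mathbb E_j\psi_m'=\chi(s_j),\qquad r\,\mathbb E_j[\psi_mx]=\chi(s_j)(\theta_j-a_m).$$
The function $\chi$ is positive and decreasing, with $\chi(1)=e^{-1/2}-e^{-2}>0.47$. This proves the first claim. Next,
$$\bar g_m-\bar h_mv_m=\sum_{j\ne m}p_j\chi(s_j)(\theta_j-\theta_m).$$
For $j\ne m$ we have $s_j\ge\Delta/(2r)$, $\|\theta_j-\theta_m\|\le2rs_j$ and $\chi(s_j)\le\frac32e^{-s_j^2/2}$. Since $se^{-s^2/4}\le1$, the sum has norm at most $3re^{-\Delta^2/(16r^2)}$. This suffices for small $c_0$. ∎

The next lemma is what allows pooling across domains. One sample may activate many wrong heads, but these activations are almost uncorrelated.

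**Lemma A.6 (Covariance).** *We have $\mathbb E[\boldsymbol\psi\boldsymbol\psi^\top]\preceq C\beta D$ and $\mathbb E(\psi_m')^2\le C\beta p_m$.*

*Proof.* Fix a domain $j$ and put $b_m=\theta_j-a_m$. These points have norm at most $3$ and are $\Delta/2$-separated. Also $\|b_m\|\ge\Delta/2$ for $m\ne j$.

For $m,l\ne j$, let $d_{ml}$ be the distance from $b_l$ to the line $\mathbb Rb_m$. The product formula for sines gives
$$|\mathbb E_j\psi_m\psi_l|\le\frac12\sum_\pm\int_1^2\!\!\int_1^2e^{-\|\omega b_m\pm\omega'b_l\|^2/(2r^2)}\,d\omega\,d\omega'\le\frac{\sqrt{2\pi}\,r}{\|b_m\|}\,e^{-d_{ml}^2/(2r^2)}.$$
The last step extends the $\omega$ integral to $\mathbb R$ and uses $\omega'\ge1$.

Fix $m$. The points with $d_{ml}\le\Delta/8$ have $\Delta/4$-separated projections on the line, so there are at most $1+24/\Delta$ of them. The exponentials of the other points sum to at most $Me^{-\Delta^2/(128r^2)}\le1$. Thus the matrix $(\mathbb E_j\psi_m\psi_l)_{m,l\ne j}$ has absolute row sums, and hence norm, at most $Cr/\Delta^2$.

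Since $|\psi_j|\le1$, we obtain
$$\mathbb E_j[\boldsymbol\psi\boldsymbol\psi^\top]\preceq2e_je_j^\top+Cr\Delta^{-2}I.$$
Averaging over $j$ and using $I\preceq D/p$ proves the first claim.

For the second, $|\psi'(s)|\le\min\{3/2,4/|s|\}$, so $\psi'$ is square integrable. In a domain $j\ne m$, its argument has density at most $r/\Delta$. Hence $\mathbb E(\psi_m')^2\le Cp_m+Cr/\Delta\le C\beta p_m$. ∎

By (F1) and Lemma A.6, w.h.p. $|h_m-\bar h_m|\le\alpha p_m\sqrt\lambda$ for all $m$. With Lemma A.5, this yields
$$h_m\ge p_m/4,\qquad \|\bar g_m-h_mv_m\|\le2\alpha rp_m\sqrt\lambda.\tag{2}$$

#### A.3.2 Analysis of the encoder update

**Lemma A.7.** *W.h.p. the new encoder $B^+$ satisfies $\mathrm{dist}(B^+,B^*)\le48\alpha r$.*

*Proof.* Let $S=D^{-1/2}\boldsymbol\psi$ and $\mathcal K=\{\|\boldsymbol\psi\|^2\le\tau\}$. We always have $\|S\|\le1/p$. Lemma A.6 gives
$$\mathbb ESS^\top\preceq C\beta I,\qquad \mathbb E\|S\|^2\le C\beta M,\qquad \mathbb P(\mathcal K^c)\le\frac{C\beta}\tau=\frac{C\lambda}{C_1\ell\beta}.$$
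We compare $\hat{\mathbb E}[xS^\top\mathbf 1_{\mathcal K}]$ with $\mathbb E[xS^\top]$ in three parts.

*Discarded samples.* By Cauchy–Schwarz and (F3), for large $C_1$,
$$\|\mathbb E[xS^\top\mathbf 1_{\mathcal K^c}]\|^2\le C\beta\sup_{\|u\|=1}\mathbb E[(u^\top x)^2\mathbf 1_{\mathcal K^c}]\le\frac{C\lambda\log(eC_1)}{C_1}\le\alpha^2\lambda.$$

*Long inputs.* Let $\mathcal J=\{\|x\|^2\le Cd\ell\}$. Then $\mathbb E[\|xS^\top\|\mathbf 1_{\mathcal J^c}]\le p^{-1}\sqrt{d\,\mathbb P(\mathcal J^c)}$. By the choice of $C$, this is below any fixed power of $e^{-\ell}$. So the contribution of $\mathcal J^c$ to the mean is at most $\alpha\sqrt\lambda$. By Markov's inequality, the same holds w.h.p. for the batch average.

*The remainder.* The matrix $X=xS^\top\mathbf 1_{\mathcal K\cap\mathcal J}$ satisfies $\|X\|\le\sqrt{Cd\ell\tau/p}$ and $\|\mathbb EX^\top X\|\le Cd\ell\beta$. For a unit vector $u$, splitting at $(u^\top x)^2=C\ell$ gives
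$$u^\top\mathbb E[XX^\top]u\le C\ell\,\mathbb E\|S\|^2+p^{-2}\,\mathbb E\big[(u^\top x)^2\mathbf 1\{(u^\top x)^2>C\ell\}\big]\le C\ell\beta M.$$
By (F1) and $2\sqrt{d/p}\le d+1/p$, w.h.p.
$$\|\hat{\mathbb E}X-\mathbb EX\|\le C\ell\sqrt{\frac{\beta(d+M)}N}+\frac{C\ell^2\beta}N\sqrt{\frac{C_1d}{p\lambda}}\le\alpha\sqrt\lambda.$$

Together, these bounds show that the matrix with columns $(g_m-\bar g_m)/\sqrt{p_m}$ has norm at most $4\alpha r\sqrt\lambda$. Now write
$$\sqrt{h_m}\Big(a_m+\frac{g_m}{h_m}\Big)=\sqrt{h_m}\,\theta_m+\frac{g_m-\bar g_m}{\sqrt{h_m}}+\frac{\bar g_m-h_mv_m}{\sqrt{h_m}}.$$
By (2), the first terms form a rank-$k$ matrix with $\sigma_k\ge\sqrt\lambda/2$. The second terms form a matrix of norm at most $8\alpha r\sqrt\lambda$. The third form a matrix of Frobenius norm at most $4\alpha r\sqrt\lambda$. Apply (F4). ∎

#### A.3.3 Analysis of the head update

**Lemma A.8.** *W.h.p. $\|w_m^+-(B^+)^\top\theta_m\|\le12\alpha r$ for all $m$.*

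*Proof.* Condition on the first batch, and let $u$ be a column of $B^+$. Split at $|u^\top x|=2\sqrt\ell$ and use $|\psi_m|\le1$. For $q\ge2$,
$$\mathbb E|\psi_mu^\top x|^q\le(2\sqrt\ell)^q\,\mathbb E\psi_m^2+q!\,e^{-\ell}\le q!\,C\beta p_m(2\sqrt\ell)^q.$$
So (F1) applies with $v=C\ell\beta p_m$ and $b=2\sqrt\ell$. W.h.p. each coordinate of
$$\xi_m:=r\,\hat{\mathbb E}[\psi_m(B^+)^\top x]-(B^+)^\top\bar g_m$$
has magnitude at most $\alpha rp_m\sqrt\lambda$. As $k\lambda\le1$, we get $\|\xi_m\|\le\alpha rp_m$. Finally,
$$w_m^+-(B^+)^\top\theta_m=h_m^{-1}\big[\xi_m+(B^+)^\top(\bar g_m-h_mv_m)\big],$$
and (2) gives the claim. ∎

#### A.3.4 Combining the estimates

Take $\alpha=1/120$. Lemmas A.7 and A.8 give $\mathrm{dist}(B^+,B^*)\le r/2$ and
$$\|B^+w_m^+-\theta_m\|\le12\alpha r+48\alpha r=r/2.$$
This restores the induction hypothesis at radius $r/2$, with conditional failure probability at most $\delta$. Lemmas A.9 and A.12 below, with $\varepsilon=r_0/250$, supply the case $t=0$ at the stated cost. This proves Theorem A.4. ∎

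### A.4 Initialization of the encoder

Start from an orthonormal basis $X$ of a uniformly random subspace of dimension $k'=\min\{d,\lceil C(k+\ell)\rceil\}$. Repeat the following $\lceil C\log(2d)\rceil$ times: compute
$$Y=\hat{\mathbb E}[\cos(y)(I-xx^\top)]\,X$$
on a fresh batch, and replace $X$ by an orthonormal basis of the range of $Y$. Let $B^0$ hold the top $k$ left singular vectors of the last $Y$.

**Lemma A.9.** *For $\varepsilon\le1$ and batches of size $Cd\ell/(\lambda\varepsilon)^2$, w.h.p. $\mathrm{dist}(B^0,B^*)\le\varepsilon$.*

*Proof.* Gaussian integration by parts gives
$$Z:=\mathbb E[\cos(y)(I-xx^\top)]=\sum_mp_me^{-\|\theta_m\|^2/2}\theta_m\theta_m^\top.$$
So $Z$ has the column space of $B^*$, and $\sigma_k(Z)\ge\lambda/2$.

Write $Y=ZX+E$. Bilinear forms of the summands at unit vectors have bounded sub-exponential norm. By (F1) with $\ell$ enlarged by the logarithm of the size of a $1/4$-net, w.h.p.
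$$\|E\|\le C\sqrt{\frac{d+\ell}N}\le\frac{\varepsilon\lambda}{16},\qquad \|B^{*\top}E\|\le C\sqrt{\frac{k'+\ell}N}\le\frac\lambda{24}\sqrt{\frac{k'}d}.$$

Let $\sigma=\sigma_k(B^{*\top}X)$. By (F2), initially $\sigma\ge\frac16\sqrt{k'/d}$ w.h.p. Whenever this holds, $\sigma_k(B^{*\top}Y)\ge\lambda\sigma/4$.

Each unit vector in the range of $B^*$ is therefore the projection of some $Yv$ with $\|v\|\le4/(\lambda\sigma)$. The orthogonal component of $Yv$ has norm at most $\|E\|\|v\|\le1/(4\sigma)$. So the next value of $\sigma$ is at least
$$\frac\sigma{\sqrt{\sigma^2+1/16}}\ge\min\{2\sigma,1/2\}.$$
Before the last step we thus have $\sigma\ge1/2$ and $\sigma_k(ZX)\ge\lambda/4$. Apply (F4). ∎

### A.5 Initialization of the heads

Fix $B=B^0$ with $\mathrm{dist}(B,B^*)\le r_0/250$, and let $\gamma=\log(e/p)$. For a center $a$ in the range of $B$ and a radius $\rho\ge r_0$, define
$$\omega=250\sqrt\gamma/\rho,\qquad u_j=\omega B^\top(\theta_j-a),\qquad q_j=p_je^{-\omega^2\|\theta_j-a\|^2/2},$$
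$$G(z)=(G_0(z),G_1(z))=\sum_jq_je^{u_j^\top z}(1,u_j),\qquad z\in\mathbb C^k.$$
Let $g$ have independent circular complex Gaussian coordinates with $\mathbb E|g_i|^2=1/4$. We show that $G$ can be estimated, and that $G_1(g)/G_0(g)$ often lands near any given short $u_m$.

**Lemma A.10.** *For every constant $C_3$, one can compute in polynomial time, from $\ell e^{O(\gamma)}$ samples, a polynomial map $\hat G$ that w.h.p. satisfies $\|\hat G-G\|_{L^2(g)}\le e^{-C_3\gamma}$. It can be evaluated in time $e^{O(\gamma)}$.*

*Proof.* If $\zeta$ has independent circular Gaussian coordinates of variance $s^2$, Wick's formula gives, for every order-$\nu$ tensor $A$,
$$\mathbb E|\langle A,\zeta^{\otimes\nu}\rangle|^2\le\nu!\,s^{2\nu}\|A\|_F^2.\tag{3}$$

For a sample $(x,y)$, draw an independent $\xi\sim N(0,I_k)$ and set $\zeta=\xi-\mathrm iB^\top x$. Then (3) holds with $s^2=2$. For real $z$, a Gaussian integral gives $\mathbb E[e^{\mathrm i\omega(y-a^\top x)}e^{z^\top\zeta}]=\sum_jq_je^{z^\top u_j}$. Differentiating at $z=0$ shows that for every polynomial $P$,
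$$\mathbb E\big[e^{\mathrm i\omega(y-a^\top x)}P(\zeta)\big]=\sum_jq_jP(u_j).\tag{4}$$

*Compression.* Following [13, 14], we compress $\phi_\nu(u)=u^{\otimes\nu}/\sqrt{\nu!}$ one degree at a time, up to a degree $\nu_0$. Set $f_0=1$ and $\tilde f_\nu(u)=f_{\nu-1}(u)\otimes u/\sqrt\nu$.

Using (4) and fresh samples, estimate $\sum_jq_j\tilde f_\nu(u_j)\tilde f_\nu(u_j)^\top$ by a real symmetric matrix, with operator error at most $\eta$. Let $V_\nu$ hold its top $M$ eigenvectors, or all of them if there are fewer. Put $f_\nu=V_\nu^\top\tilde f_\nu$. Then $f_\nu=Q_\nu^\top\phi_\nu$, where $Q_\nu=(Q_{\nu-1}\otimes I)V_\nu$ has orthonormal columns and is never formed explicitly.

The matrix being estimated is positive semidefinite of rank at most $M$. Its quadratic form is therefore at most $2\eta$ on unit vectors orthogonal to $V_\nu$. Hence $q_j\|(I-V_\nu V_\nu^\top)\tilde f_\nu(u_j)\|^2\le2\eta$.

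Write $t_j=\|u_j\|^2$ and $e_{\nu,j}=\|(I-Q_\nu Q_\nu^\top)\phi_\nu(u_j)\|^2$. By Pythagoras, $q_je_{\nu,j}\le(t_j/\nu)\,q_je_{\nu-1,j}+2\eta$. Therefore
$$q_je_{\nu,j}\le2\eta\sum_{i<\nu}\frac{t_j^i}{i!}\le2\eta\,4^\nu e^{t_j/4}.$$

*Approximation.* We have $G=\sum_\nu T_\nu\phi_\nu$, where $T_\nu=\sum_jq_j(1,u_j)\phi_\nu(u_j)^\top$. Using $q_j\le p_je^{-t_j/2}$, $e^{-t}t^\nu/\nu!\le1$ and $(1+t)e^{-t/4}\le2$, we get
$$\|T_\nu\|_F\le\sqrt{\nu+2},\qquad \|T_\nu(I-Q_\nu Q_\nu^\top)\|_F\le\sum_jq_j\sqrt{(1+t_j)e_{\nu,j}}\le2^{\nu+1}\sqrt{\eta M}.$$
Use (4) to estimate $T_\nu Q_\nu$ by $\hat T_\nu$, with Frobenius error at most $\eta$. Set $\hat G=\sum_{\nu\le\nu_0}\hat T_\nu f_\nu$. By (3) with $s=1/2$,
$$\|\hat G-G\|_{L^2(g)}\le(\nu_0+1)\big(\eta+2\sqrt{\eta M}\big)+\sum_{\nu>\nu_0}2^{-\nu}\sqrt{\nu+2}.$$
Thus $\nu_0=O(\gamma)$ and $\eta=e^{-O(\gamma)}$ suffice.

*Cost.* Every estimated entry uses a homogeneous polynomial of some degree $\mu\le2\nu_0+1$, with a coefficient tensor satisfying $\mu!\|A\|_F^2\le4^{\nu_0}$. By (3), its estimator has second moment $e^{O(\gamma)}$. There are $e^{O(\gamma)}$ entries. Medians of $O(\ell)$ batch means, with batches of size $e^{O(\gamma)}$, reach the required accuracy w.h.p. ∎

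**Lemma A.11.** *Suppose $\|\theta_m-a\|\le\rho$ and the bound of Lemma A.10 holds with $C_3$ large enough. With probability at least $e^{-C\gamma}$ over $g$, the candidate*
$$a+\omega^{-1}B\,\mathrm{Re}\big(\hat G_1(g)/\hat G_0(g)\big)$$
*lies within $\rho/50$ of $\theta_m$.*

*Proof.* Put $\tilde p_j=q_je^{\|u_j\|^2/2}\le p_j$. Since $\omega\|(I-BB^\top)\theta_m\|\le\sqrt\gamma$, we have $\tilde p_m\ge e^{-2\gamma}$. With $b_j=u_j-u_m$, define
$$(Z,Y)=\sum_j\tilde p_je^{-\|b_j\|^2/2+b_j^\top g}(1,b_j).$$
Completing the square gives
$$G_0(u_m+g)=e^{\|u_m\|^2/2+u_m^\top g}Z,\qquad \frac{G_1(u_m+g)}{G_0(u_m+g)}=u_m+\frac YZ.$$

Let $X=|Z|^2-\|Y\|^2/(9\gamma)$. Then
$$\mathbb EX=\sum_{j,l}c_{jl}\Big(1-\frac{b_j^\top b_l}{9\gamma}\Big),\qquad c_{jl}=\tilde p_j\tilde p_l\,e^{-\|b_j\|^2/2-\|b_l\|^2/2+b_j^\top b_l/4}.$$
The term $j=l=m$ is at least $e^{-4\gamma}$. A term is negative only if $t=b_j^\top b_l>9\gamma$. In that case $c_{jl}t\le p_jp_l\,te^{-3t/4}\le2p_jp_le^{-9\gamma/2}$. Hence $\mathbb EX\ge e^{-4\gamma}/2$.

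Also $X\le|Z|^2$, and $\|Z\|_{L^4}\le1$ because $\|e^{b^\top g}\|_{L^4}=e^{\|b\|^2/4}$. Cauchy–Schwarz now gives
$$\mathbb P(X\ge e^{-4\gamma}/4)\ge e^{-8\gamma}/16.$$

The modulus of $e^{\|u_m\|^2/2+u_m^\top g}$ has $(-8)$-th moment equal to $1$. So it is below $e^{-2\gamma}$ with probability at most $e^{-16\gamma}$. Therefore, with probability at least $e^{-8\gamma}/32$, the point $u_m+g$ lies in
$$\mathcal A=\big\{z:\ |G_0(z)|\ge e^{-4\gamma}/2,\ \ \|G_1(z)/G_0(z)-u_m\|\le3\sqrt\gamma\big\}.$$

The likelihood ratio of $u_m+g$ with respect to $g$ has second moment $e^{8\|u_m\|^2}$, and $\|u_m\|\le250\sqrt\gamma$. By Cauchy–Schwarz again, $\mathbb P(g\in\mathcal A)\ge2e^{-C\gamma}$.

For large $C_3$, Markov's inequality shows that, outside an event of probability $e^{-C\gamma}$, replacing $G$ by $\hat G$ changes the ratio on $\mathcal A$ by at most $\sqrt\gamma$. The candidate is then within $4\sqrt\gamma/\omega+\rho/250=\rho/50$ of $\theta_m$. ∎

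**Lemma A.12.** *From $\ell^2e^{O(\gamma)}$ unlabeled samples, one can w.h.p. compute in polynomial time heads that, after renumbering, satisfy $\|Bw_m^0-\theta_m\|\le r_0$ for all $m$.*

*Proof.* We maintain a list of at most $M$ points in the range of $B$ such that every $\theta_m$ is within $\rho$ of the list. Start with $\{0\}$ and $\rho=1$. While $\rho>r_0$, perform three steps.

1. For each center, generate $\ell e^{O(\gamma)}$ candidates by Lemmas A.10 and A.11. W.h.p. every $\theta_m$ is within $\rho/50$ of a candidate.

2. Put $\omega'=50\sqrt{2\gamma}/\rho$. For each candidate $b$, estimate
$$\mathbb E\cos\big(\omega'(y-b^\top x)\big)=\sum_jp_je^{-\omega'^2\|\theta_j-b\|^2/2}$$
within $e^{-2\gamma}/2$, using $\ell e^{O(\gamma)}$ fresh samples. Keep $b$ if the estimate exceeds $e^{-2\gamma}$. The mean is at least $e^{1-2\gamma}$ if $b$ is within $\rho/50$ of some $\theta_j$, so such candidates survive. It is at most $e^{-25\gamma}$ if $b$ is farther than $\rho/10$ from all of them, so such candidates do not.

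3. Take a maximal $\rho/4$-separated subset of the survivors. Each element is within $\rho/10$ of some $\theta_j$, and no two share one. So there are at most $M$ elements. Every $\theta_m$ is within $\rho/4+\rho/50<\rho/2$ of this subset. Halve $\rho$.

There are $O(\ell)$ passes. At the end $\rho\le r_0<\Delta/2$, so the list has exactly one point per domain. Their coordinates in the basis $B$ are the heads. ∎

If $C(k+\ell)$ labeled samples per domain are available, least squares of $y$ on $B^\top x$ replaces this subsection. The residual $\theta_m^\top(I-BB^\top)x$ is Gaussian, is independent of $B^\top x$, and has standard deviation at most $r_0/250$. By (F2), the fitted head is w.h.p. within $r_0/250$ of $B^\top\theta_m$.

## B A Matching Lower Bound

### B.1 Setup and statement

A *span method* maintains a subspace $\mathcal U_t\subset\mathbb R^d$, with orthogonal projector $P_t$. In round $t$ it chooses $N_t$ and $q_t$ from the past and draws $N_t$ fresh unlabeled samples. It then adjoins $q_t$ vectors of the form $\sum_ic_ix_i$. The coefficients may be arbitrary randomized functions of the past and of all pairs $(y_i,P_tx_i)$ in the batch. Every encoder it outputs must have its columns in the current subspace.

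This class includes fresh-sample gradient steps on any loss of $(y,B^\top x)$, with momentum, QR or SVD steps, and arbitrary computation on the heads. It also includes FedLDR and its initialization.

Let $R_t=B^{*\top}(I-P_t)B^*$. Any encoder $B$ inside $\mathcal U_t$ satisfies $\mathrm{dist}(B,B^*)^2\ge\|R_t\|$.

**Theorem B.1.** *Let $M$ be even, $C\log^3M\le k\le M/C$ and $d\ge M^4$. Put $r=\frac14(k/M)^{1/3}$. There are heads with $\|\theta_m\|=1$, $\kappa\le2$ and $\Delta\ge1$ such that the following holds for $\pi_{i,m}=1/M$ and every $B^*$. If a span method satisfies*
$$R_0\succeq4r^2I,\qquad \dim\mathcal U_0+\sum_tq_t\le\sqrt d,\qquad \sum_tN_t\le N:=\frac{c\,dk^{4/3}M^{2/3}}{\log^2M},$$
*then with probability at least $0.9$, every encoder it outputs has $\mathrm{dist}(B,B^*)\ge r$.*

A uniformly random $\mathcal U_0$ has $\mathbb E\,\mathrm{tr}(I-R_0)\le d^{-1/4}$. It therefore meets the first condition with probability at least $1-2d^{-1/4}$. FedLDR adjoins $O(\ell(k+\ell)+MT)$ vectors. So when $d$ exceeds a fixed power of $M$, Theorems A.4 and B.1 match up to logarithms for every inverse-polynomial target error below $r$.

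### B.2 Information in one sample

Write $\theta_m=B^*w_m$ with $\|w_m\|=1$. For $0\prec R\preceq I$, draw $z\sim N(0,I-R)$, $\xi\sim N(0,I_k)$ and a uniform domain $m$, all independently. Set
$$y=w_m^\top(z+R^{1/2}\xi),\qquad \mu=\mathbb E[R^{-1/2}\xi\mid y,z],\qquad J(R)=\mathbb E\mu\mu^\top.$$

**Lemma B.2.** *There are heads with $\kappa\le2$ and $\Delta\ge1$ such that $\|J(R)\|\le Ck^{-2}\log^2M$ whenever $r^2I\preceq R\preceq I$.*

*Proof.* **Reduction to $R=r^2I$.** Write $R^{1/2}\xi=z'+r\xi'$, with independent $z'\sim N(0,R-r^2I)$ and $\xi'\sim N(0,I)$. Gaussian conditioning gives $\mathbb E[\xi'/r\mid\xi]=R^{-1/2}\xi$. Hence
$$\mu=\mathbb E[\xi'/r\mid y,z]=\mathbb E\big[\,\mathbb E[\xi'/r\mid y,z+z']\ \big|\ y,z\big].$$
Jensen's inequality gives $J(R)\preceq J(r^2I)$.

From now on let $R=r^2I$ and $\rho^2=1-r^2$. Let $\varphi_s$ be the $N(0,s^2)$ density, with $\varphi=\varphi_1$. The conditional density of $y$ and the vector $\mu$ satisfy
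$$f(y\mid z)=\frac1M\sum_m\varphi_r(y-w_m^\top z),\qquad \mu=\frac{\nabla_zf}f=\frac1r\,\mathbb E[w_m(w_m^\top\xi)\mid y,z].\tag{5}$$

**Choice of heads.** Take $M/2$ independent uniform unit vectors and their negatives. Let $\Sigma=\frac1M\sum_mw_mw_m^\top$. By covariance concentration [22, Theorem 4.6.1] and the spherical cap bound, with probability at least $0.9$,
$$\frac I{2k}\preceq\Sigma\preceq\frac{2I}k,\qquad |w_m^\top w_j|\le\frac12\ \text{ unless }w_j=\pm w_m.\tag{6}$$
This gives $\kappa\le2$ and $\Delta\ge1$.

Define $y_*>0$ by $\varphi(y_*)=C_4\log M/(Mr)$, so that $1\le y_*\le\sqrt{2\log M}$. Let
$$\mathcal G=\{|y|\le y_*,\ f(y\mid z)\ge c_1\varphi(y)\}.$$
We claim that the heads can also be chosen so that, for every $m$,
$$\mathbb P(\mathcal G^c\mid m)\le\frac{C\log M}{Mr}.\tag{7}$$

Fix $m$ and condition on $w_m,z,y$, with $|y|\le y_*$. Since $k\ge C\log^3M$, we may assume $\big|\|z\|^2/(k\rho^2)-1\big|\le1/\log M$, at a cost of $M^{-4}$ in probability.

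For each of the other $M/2-1$ independent vectors $w$, the variable $w^\top z$ has density
$$c_k\|z\|^{-1}\big(1-s^2/\|z\|^2\big)^{(k-3)/2},\qquad c_k\ge c\sqrt k.$$
For $|s|\le y_*+1$ we have $s^2=O(\log M)$ and $s^4=O(k)$. The inequality $\log(1-t)\ge-t-t^2$ on $[0,1/2]$ shows that the density is at least $c\varphi_\rho(s)$ there.

As a function of $s$, the ratio $\varphi_r(y-s)\varphi_\rho(s)/\varphi(y)$ is the $N(\rho^2y,\rho^2r^2)$ density. It puts mass at least $1/2$ on $|s|\le y_*+1$. Thus $\mathbb E_w\varphi_r(y-w^\top z)\ge c\varphi(y)$.

These summands are independent and lie in $[0,1/r]$. For small $c_1$ and large $C_4$, the Chernoff bound shows that $f<c_1\varphi(y)$ has probability at most $e^{-cMr\varphi(y_*)}\le M^{-4}$.

By Markov's inequality over the heads and a union bound over $m$, some heads satisfy both (6) and
$$\mathbb P\big(|y|\le y_*,\ f<c_1\varphi(y)\ \big|\ m\big)\le1/M\quad\text{for all }m.$$
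Fix these heads. Since $y\sim N(0,1)$ in every domain, $\mathbb P(|y|>y_*\mid m)\le2\varphi(y_*)$. This proves (7).

**Contribution of $\mathcal G^c$.** Fix a unit vector $u$. By (5), Jensen's inequality, (F3), (6) and (7),
$$\mathbb E[(u^\top\mu)^2\mathbf 1_{\mathcal G^c}]\le\frac1{Mr^2}\sum_m(u^\top w_m)^2\,\mathbb E[(w_m^\top\xi)^2\mathbf 1_{\mathcal G^c}\mid m]\le\frac{C\log^2M}{kMr^3}.$$

**Contribution of $\mathcal G$.** Let $H_\nu$ be the orthonormal Hermite polynomials. Mehler's formula states that $\varphi_r(y-\rho t)=\varphi(y)\sum_\nu\rho^\nu H_\nu(y)H_\nu(t)$. Differentiate it using $H_\nu'=\sqrt\nu H_{\nu-1}$, and apply orthogonality in $z$. This gives
$$\mathbb E[(u^\top\mu)^2\mathbf 1_{\mathcal G}]\le\frac1{c_1}\,\mathbb E_z\!\int_{-y_*}^{y_*}\!\frac{(u^\top\nabla_zf)^2}{\varphi(y)}\,dy=\frac1{c_1M^2}\sum_{m,j}(u^\top w_m)(u^\top w_j)\,K(\rho^2w_m^\top w_j),$$
where
$$K(t)=\sum_{\nu\ge0}b_\nu t^\nu,\qquad b_\nu=(\nu+1)\int_{-y_*}^{y_*}H_{\nu+1}^2\,\varphi\ \in[0,\nu+1].$$
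Since $(\varphi_r')^2\le\varphi_r/r^3$ and $\mathbb E_z\varphi_r(y-w_m^\top z)=\varphi(y)$, we also have $K(\rho^2)\le2y_*/r^3$.

We split the double sum, including its factor $M^{-2}$, into four parts.

- Degree $0$ vanishes because $\sum_mw_m=0$.
- Degree $1$ contributes at most $2\|\Sigma\|^2$.
- For pairs with $w_j\ne\pm w_m$, the higher degrees of $K$ sum to at most $C(w_m^\top w_j)^2$ in magnitude, by (6). By the AM–GM inequality they contribute at most $\frac CM\sum_m(u^\top w_m)^2\,w_m^\top\Sigma w_m\le C\|\Sigma\|^2$.
- For pairs with $w_j=\pm w_m$, the higher degrees contribute at most $2\|\Sigma\|K(\rho^2)/M$.

Altogether,
$$u^\top J(r^2I)u\le\frac C{k^2}+\frac{C\log^2M}{kMr^3}.$$
The lemma follows because $Mr^3=k/64$. ∎

### B.3 Proof of Theorem B.1

Use the heads of Lemma B.2. Consider a round that starts with $R=R_t\succeq r^2I$, and condition on the past.

The matrix $F=(I-P_t)B^*R^{-1/2}$ has orthonormal columns. Each input splits into three independent parts: $P_tx_i$, the vector $\xi_i=F^\top x_i$, and at least $d/2$ remaining coordinates $x_i''$. With $z_i=B^{*\top}P_tx_i$, we have $B^{*\top}x_i=z_i+R^{1/2}\xi_i$. So $(y_i,z_i,\xi_i)$ has the law of Appendix B.2.

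Orthonormalizing the coefficient vectors does not change the new span. We may therefore assume they form a matrix $\Psi$ with at most $q_t$ orthonormal columns and with rows $\Psi_i^\top$. Put
$$H=\sum_i\xi_i\Psi_i^\top,\qquad W=\sum_ix_i''\Psi_i^\top.$$
The $x_i''$ are independent of $\Psi$, so $W$ is standard Gaussian given $\Psi$. By (F2), $W^\top W\succeq(d/8)I$ except with probability $2e^{-cd}$.

Projecting out the new directions gives
$$R_{t+1}=R^{1/2}\big[I-H(H^\top H+W^\top W)^{-1}H^\top\big]R^{1/2}.$$
By the Woodbury identity,
$$R_{t+1}^{-1}=R^{-1}+R^{-1/2}H(W^\top W)^{-1}H^\top R^{-1/2}.$$
Write $R^{-1/2}\xi_i=\mu_i+e_i$, where $\mu_i=\mathbb E[R^{-1/2}\xi_i\mid y_i,z_i]$. Since $\Psi\Psi^\top\preceq I$,
$$R_{t+1}^{-1}\preceq R_t^{-1}+\frac{16}d\Big(\sum_i\mu_i\mu_i^\top+\Big\|\sum_ie_i\Psi_i^\top\Big\|_F^2\,I\Big).\tag{8}$$

Given all pairs $(y_i,P_tx_i)$ and the method's randomness, $\Psi$ is fixed and the $e_i$ are independent and centered. Therefore
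$$\mathbb E\Big\|\sum_ie_i\Psi_i^\top\Big\|_F^2\le\frac1{r^2}\,\mathbb E\sum_i\|\Psi_i\|^2\|\xi_i\|^2\le\frac{q_t}{r^2}\,\mathbb E\max_i\|\xi_i\|^2\le\frac{Cq_t(k+\log N)}{r^2}.$$

Stop the process after the first round that violates $R_t\succeq r^2I$. Up to then, the matrices $\mu_i\mu_i^\top-J(R_t)$ are martingale differences. Each has expected squared Frobenius norm at most $r^{-4}\mathbb E\|\xi_i\|^4\le3k^2r^{-4}$. Their sum therefore has expected squared Frobenius norm at most $3k^2r^{-4}N$.

Now sum (8) over the rounds and apply Lemma B.2. Use Markov's inequality for the two error terms, and a union bound over the at most $\sqrt d$ matrices $W$. With probability at least $0.9$, at all times up to and including the stopping time,
$$r^2\|R_t^{-1}\|\le\frac14+\frac Cd\Big(\frac{Nr^2\log^2M}{k^2}+k\sqrt N+\sqrt d\,(k+\log N)\Big).$$

The first term in parentheses equals $cd/16$. The second is at most $\sqrt c\,M^2\sqrt d\le\sqrt c\,d$. The third is $O(d^{3/4})$. With $c$ small and the constant in the hypothesis large, the right side is below $1$.

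So no violation occurs, and $R_t\succeq r^2I$ throughout. Every output encoder therefore has $\mathrm{dist}(B,B^*)\ge r$. ∎
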